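# THE LOWER ENVELOPE OF THE DENSITY PROCESS UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Csörgő and Mielniczuk determined how large the uniform error of a kernel density estimator becomes infinitely often when the data are a function of a Gaussian sequence whose covariance varies regularly with index $-\alpha$. We determine how small it becomes. The answer involves the Hermite rank $m$ and a second rank $p>m$. If $p\alpha<1$, then, under smoothness and bandwidth conditions, a series test decides whether the normalized error escapes to infinity or clusters on a whole plane. For power-law covariances the critical order is $n^{-p\alpha/2}(\log n)^{-(2-p\alpha)/(2-(m+p)\alpha)}$. The test extends to density derivatives and to the empirical process of any continuous marginal. For bounded densities and polynomial bandwidths we find the lower exponent of the centered estimator for all $0<\alpha<1$. An example with normal data shows that a nonnegligible bias can push the error below the envelope by a power of $n$.

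*MSC 2020 subject classifications.* Primary 62G07, 60F15; secondary 60G10, 60H07.

*Key words and phrases.* Long-range dependence, kernel density estimators, lower classes, rate of escape, Hermite sums.

**1. Introduction and results.** Consider observations $X_j=G(Z_j)$, where $G$ is a Borel function and $\{Z_j\}$ is a centered stationary Gaussian sequence with unit variance and covariances $r(k)=k^{-\alpha}L(k)$. Here $0<\alpha<1$, and $L$ is slowly varying and eventually positive. *The distribution function $F$ of $X_1$ is assumed continuous throughout.* With $Z$ standard normal and $H_q$ the monic Hermite polynomial of degree $q\ge1$, put
$$J_q(x)=E[H_q(Z)\mathbf 1\{G(Z)\le x\}],\quad S_q(n)=\sum_{j=1}^nH_q(Z_j),\quad d_{q,n}^2=\operatorname{Var}S_q(n),\quad h_q=1-\frac{q\alpha}2 .$$
If $q\alpha<1$, then $d_{q,n}$ is asymptotic to a positive multiple of $n\,r(n)^{q/2}$, so it varies regularly with index $h_q\in(1/2,1)$. The Hermite rank $m$ is the least $q$ with $J_q\not\equiv0$.

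Write $F_n$ for the empirical distribution function and $\|\cdot\|$ for the supremum norm. When $F$ has a density $f$, let
$$f_n(x)=\frac1{nb_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{b_n}\Big),\qquad b_n\to0,$$
where $K$ is continuously differentiable, vanishes outside $(-A,A)$ and has integral 1.

For $m\alpha<1$, Csörgő and Mielniczuk (1995) gave conditions under which $n(f_n-f)/d_{m,n}$ converges weakly to a random multiple of $J_m'$ and obeys a functional law of the iterated logarithm. The corresponding results for $F_n$ are those of Dehling and Taqqu (1988, 1989). The cluster sets contain zero, so along some random sample sizes the error is of smaller order than $d_{m,n}/n$. We ask how far the rate can be improved along such subsequences.

Define the *second rank* $p$ as the least $q$ for which $J_q$ is not a constant multiple of $J_m$. It is finite, since otherwise all the variables $\mathbf 1\{X_1\le x\}-F(x)$ would be proportional. For monotone $G$ we have $(m,p)=(1,2)$, and for a monotone function of $|z|$ we have $(m,p)=(2,4)$. Write $J_q/q!=c_qJ_m/m!$ for $m\le q<p$, and set
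$$U_n=\sum_{q=m}^{p-1}c_qS_q(n),\qquad V_n=S_p(n),\qquad W_n=(U_n,V_n).$$
The leading part of $n(F_n-F)$ is $U_nJ_m/m!+V_nJ_p/p!$. The sums $U_n$ return near zero infinitely often, and the problem is how small $V_n$ can be at the same time.

Suppose $p\alpha<1$. For a positive slowly varying function $\psi$ with $\psi(n)\to0$, let
$$a_n=\psi(n)d_{p,n},\qquad t_n=\min\{t:d_{p,t}\ge a_n\},\qquad \pi_n=\frac{\psi(n)\,d_{m,t_n}}{t_n\,d_{m,n}}. \tag{1.1}$$
We say that random elements $\Xi_n$ of a normed space *satisfy the test with plane* $\mathscr P$ if, for every such $\psi$, almost surely
$$\begin{aligned}&\|\Xi_n\|/a_n\to\infty&&\text{if }\textstyle\sum\pi_n<\infty,\\ &\text{the set of limit points of }\Xi_n/a_n\text{ is }\mathscr P&&\text{if }\textstyle\sum\pi_n=\infty.\end{aligned}\tag{1.2}$$

**PROPOSITION 1.** *If $p\alpha<1$, then $W_n$ satisfies the test with plane $\mathbb R^2$.*

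**THEOREM 1.** *If $p\alpha<1$, then $n(F_n-F)$ satisfies the test with the plane spanned by $J_m$ and $J_p$.*

The main result concerns the density ($k=0$) and its derivatives.

**THEOREM 2.** *Let $p\alpha<1$ and $k\in\{0,1,\dots\}$. Suppose that $f$ is bounded, that $K$ has $k+1$ continuous derivatives, and that $J_m^{(k+1)}$ and $J_p^{(k+1)}$ are bounded and uniformly continuous. Let $b_n\ge n^{-\delta}$ for large $n$, where $(2k+1)\delta<1-p\alpha$ and $2k\delta<\alpha$. Then $n(f_n^{(k)}-Ef_n^{(k)})$ satisfies the test with the plane spanned by $J_m^{(k+1)}$ and $J_p^{(k+1)}$.*

*So does $n(f_n^{(k)}-f^{(k)})$ if, in addition, for some $\ell\ge2$ the derivative $f^{(k+\ell)}$ is bounded, $\int s^jK(s)\,ds=0$ for $1\le j<\ell$, and $n^\gamma b_n\to0$ for some $\gamma>p\alpha/(2\ell)$.*

When $L$ has a finite positive limit, $\pi_n\sim\psi(n)^\kappa/n$ with
$$\kappa=\frac{2-(m+p)\alpha}{2-p\alpha}.$$
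Under all the conditions of Theorem 2 for $k=0$, we then have almost surely
$$\liminf_{n\to\infty}\,n^{p\alpha/2}(\log n)^\theta\|f_n-f\|=\begin{cases}0,&\theta\le1/\kappa,\\ \infty,&\theta>1/\kappa.\end{cases}\tag{1.3}$$
For example, take normal data with $r(k)\sim ck^{-1/3}$, a symmetric kernel and $b_n=n^{-1/5}$. The typical error is of order $n^{-1/6}$, while the critical order in (1.3) is $n^{-1/3}(\log n)^{-4/3}$.

At the level of powers of $n$, neither smoothness nor the condition $p\alpha<1$ is needed.

**THEOREM 3.** *For every $0<\alpha<1$,*
$$\liminf_{n\to\infty}\frac{\log\|F_n-F\|}{\log n}=-\frac{\min(p\alpha,1)}2\quad\text{a.s.}$$
*If $f$ is bounded and $b_n=n^{-\delta+o(1)}$ with $0<\delta<1$, then*
$$\liminf_{n\to\infty}\frac{\log\|f_n-Ef_n\|}{\log n}=-\frac{\min(p\alpha,1-\delta)}2\quad\text{a.s.}$$

Hence the bound $1-p\alpha$ on $\delta$ in Theorem 2 cannot be raised when $k=0$. We do not determine the finer behavior when $p\alpha\ge1$ or $\delta\ge1-p\alpha$. The next result shows that the bound on $\gamma$ cannot in general be lowered either, even for the convergence half of the test. The bias may cancel the second Hermite term.

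**THEOREM 4.** *Let $G(z)=z$, let $\alpha\le2/7$ and let $K$ be a symmetric probability density. There is a nonrandom sequence $b_n\asymp r(n)^{1/2}$ such that almost surely*
$$\liminf_{n\to\infty}\frac{\log\|f_n-f\|}{\log n}\le-\frac{3\alpha}2,\qquad\text{although}\qquad\liminf_{n\to\infty}\frac{\log\|f_n-Ef_n\|}{\log n}=-\alpha .$$

For independent data, Mogul'skii (1980) proved that $\liminf\sqrt{n\log\log n}\,\|F_n-F\|=\pi/\sqrt8$, and by Stute (1982) the suitably normalized maximal deviation of $f_n$ has an almost sure limit. Under (1.2) no $\psi$ gives a finite positive lower limit, and the two envelopes differ by a power of $n$. The laws of the iterated logarithm for long-memory sums, from Taqqu (1977) and Mori and Oodaira (1987) to Moldavskaya (2026a), concern the upper envelope. Higher-order terms of the empirical process were studied by Ho and Hsing (1996) and Betken and Düker (2022). The competition between dependence and bandwidth in distributional limits was studied by Ho (1996) and Wu and Mielniczuk (2002).

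Proposition 1 is a rate-of-escape theorem of the kind introduced by Dvoretzky and Erdős (1951), and we follow the usual first and second moment scheme for such results. Its closest relatives are the tests of Hendricks (1970) for independent stable components and of Kôno (1975) for Gaussian processes. Our coordinates are polynomials in one and the same sequence, so the main work is to bound their joint densities.

Densities of a Hermite process of one order were treated by Loosveldt, Nachit, Nourdin and Tudor (2025) and by Moldavskaya (2026b), whose nonvanishing condition is akin to (2.7) below. Herry, Malicet and Poly (2024) treated asymptotically normal Gaussian polynomials. Lemmas 4 and 5 deal with finite sums of different orders. They give an upper bound that is uniform over two unrelated time scales, and a lower bound near the origin. No spectral density is assumed.

**2. Proofs.** We extend $\{Z_j\}$ to $j\in\mathbb Z$. Since $r(k)\to0$, the sequence is ergodic, its spectral measure $\mu$ has no atoms, and $\sup_{k\ge1}|r(k)|<1$. Positive constants $c,C$ may change at each appearance. Potter's bounds and Karamata's theorem are used freely.

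On real or Hilbert-valued Gaussian polynomials of bounded degree, the $L^s$ norms $\|\cdot\|_s$ are equivalent, and the Malliavin derivative $\nabla$ and its adjoint $\nabla^*$ are bounded. The constants do not depend on the number of variables [Nualart (2006), Chapter 1]. In particular, for every $\varepsilon>0$,
$$S_q(n)=O(n^{\max(h_q,1/2)+\varepsilon})\quad\text{in every }L^s\text{ and hence a.s.}\tag{2.1}$$

Our first lemma is a version of the inequalities of Taqqu (1977) and Bardet and Surgailis (2013), with $L^{1+\eta}$ in place of $L^2$.

**LEMMA 1.** *Fix $u,\tau\in\mathbb N$, $0<\eta\le1$ and a sufficiently large integer $B$. Let $|i-i'|<B/2$, and let $\nu$ be the law of $\zeta_t=(Z_{tB+i},Z_{tB+i'})$. Suppose that $\Phi\in L^2(\nu^u)$ is orthogonal to all polynomials of degree less than $\tau$ in each of $u_1$ distinguished arguments. Then, with $\Gamma_n=\sum_{k\le n}k^{-\tau\alpha/4}$,*
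$$\sum_{t_1,\dots,t_u\in[-n,n]\ \mathrm{distinct}}|E\Phi(\zeta_{t_1},\dots,\zeta_{t_u})|\le Cn^{u-u_1/2}\,\Gamma_n^{u_1/2}\,\|\Phi\|_{L^{1+\eta}(\nu^u)}.$$

PROOF. We may assume $u\ge2$. A linear map, bounded uniformly in $B$, makes each $\zeta_t$ standard normal in dimension 1 or 2. Let $x_l$ be the resulting coordinates, at most $2u$ in number, and let $t(l)$ be the time of $x_l$. Their correlations $r_{ll'}$ vanish if $t(l)=t(l')$, and otherwise $|r_{ll'}|\le C(B|t(l)-t(l')|)^{-\alpha/2}$. By the formula of Kibble (1945), the joint density relative to the product measure is
$$\sum_{(k_{ll'})}\ \prod_{l<l'}\frac{r_{ll'}^{k_{ll'}}}{k_{ll'}!}\prod_lH_{k_l}(x_l),\qquad k_l=\sum_{l'\ne l}k_{ll'},$$
where the sum is over symmetric arrays of nonnegative integers.

Hypercontractivity gives $\|H_k\|_{1+1/\eta}\le\eta^{-k/2}\sqrt{k!}$, and $k_l!\le(2u)^{k_l}\prod_{l'}k_{ll'}!$. So for large $B$ the $L^{1+1/\eta}$ norm of a nonzero term is at most
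$$\prod_{l<l'}\Big(\frac{2u|r_{ll'}|}\eta\Big)^{k_{ll'}}\le\prod_{l<l',\ t(l)\ne t(l')}\Big(\tfrac12|t(l)-t(l')|^{-\alpha/2}\Big)^{k_{ll'}}.$$
Only terms of degree at least $\tau$ in every distinguished argument contribute to $E\Phi$. By Hölder's inequality,
$$|E\Phi|\le C\|\Phi\|_{L^{1+\eta}(\nu^u)}\prod_{j\ \mathrm{distinguished}}\Big(\min_{j'\ne j}|t_j-t_{j'}|\Big)^{-\tau\alpha/4}.$$
Join each distinguished $j$ to a nearest $j'$. Each of the finitely many possible graphs contains a forest with $e\ge u_1/2$ edges. Keep only the factors of these edges and sum over leaves first. This gives at most $Cn^{u-e}\Gamma_n^e$, and $\Gamma_n\le n$. □

Here is a consequence. Fix a lag $k$ and $s\in\mathbb N$. Let $g(Z_0,Z_k)$ be orthogonal to the polynomials in $(Z_0,Z_k)$ of degree less than $\tau$, and let $\|g^l\|_{1+\eta}\le C\Delta$ for $1\le l\le2s$, where $1/n\le\Delta\le1$. Then
$$\Big\|\sum_{j\le n}g(Z_j,Z_{j+k})\Big\|_{2s}\le C(n\Gamma_n\Delta)^{1/2}.\tag{2.2}$$
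Indeed, split the sum into residue classes modulo $B$ and expand the $2s$th power of each part. A pattern with $u$ distinct indices, of which $u_1$ occur once, has $u-u_1/2\le s$. It contributes at most $Cn^{u-u_1/2}\Gamma_n^{u_1/2}\Delta^u\le C(n\Gamma_n\Delta)^s$.

Define $R_n$ by
$$n(F_n-F)=U_nJ_m/m!+V_nJ_p/p!+R_n.\tag{2.3}$$

**LEMMA 2.** *For every $\varepsilon>0$, almost surely for all large $n$ and all $-\infty\le x<y\le\infty$,*
$$|R_n(y)-R_n(x)|\le n^\varepsilon\big(1+\sqrt{n\Delta}+n^{h_{p+1}}\Delta\big),\qquad\Delta=F(y)-F(x).$$

PROOF. Take $\eta$ small and $\tau>\max(p,4/\alpha)$, so that $\Gamma_n$ is bounded. Hölder's inequality gives
$$|J_q(y)-J_q(x)|\le C\Delta^{1/(1+\eta)}.\tag{2.4}$$
First let $\Delta\ge1/n$, so that $\Delta^{1/(1+\eta)}\le n^\eta\Delta$. Subtract from $\mathbf 1\{x<G\le y\}$ its Hermite terms of degree less than $\tau$, and apply (2.2) to what remains, with $\Delta^{1/(1+\eta)}$ in place of $\Delta$. Bound the terms of degrees $p<q<\tau$ by (2.1) and (2.4). We obtain
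$$\|R_n(y)-R_n(x)\|_{2s}\le Cn^{2\eta}\big(\sqrt{n\Delta}+n^{h_{p+1}}\Delta\big).$$
Choose $-\infty=x_0<\dots<x_n=\infty$ with $F(x_i)=i/n$. For large $s$, the Borel–Cantelli lemma gives the assertion for all pairs of these points, with $3\eta$ in place of $\varepsilon$.

On $[x_i,x_{i+1}]$ the function $nF_n$ is monotone, and $nF_n-R_n$ oscillates by $O(n^\eta)$, by (2.1) and (2.4). So $R_n$ oscillates there by at most $|R_n(x_{i+1})-R_n(x_i)|+O(n^\eta)$. □

**LEMMA 3.** *Let $g_n$ be Borel maps from $\mathbb R$ into Euclidean spaces with $|g_n|\le1$. Suppose that for large $n$ we have $E|g_n(Z)|^2\ge c_0>0$ and $E(v\cdot g_n(Z))^2\le n^{-\beta}|v|^2$ for all $v$, where $0<\beta\le1$. Then almost surely, for all large $n$,*
$$\Big|\sum_{j\le n}\{g_n(Z_j)-Eg_n(Z)\}\Big|^2\ge c_0n/2 .$$

PROOF. Let $\gamma_q=E[g_n(Z)H_q(Z)]$, $q\ge0$, so that $|\gamma_q|^2\le q!\,n^{-\beta}$. Fix $\tau>4/\alpha$. Let $\Pi$ be the projection onto the orthogonal complement of $\gamma_0,\dots,\gamma_{\tau-1}$, and put $\Omega(z,z')=\Pi g_n(z)\cdot\Pi g_n(z')$. The squared norm in question is at least $\sum_{j,j'\le n}\Omega(Z_j,Z_{j'})$. We have
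$$|\Omega|\le1,\qquad\sup_zE\,\Omega(z,Z)^2\le n^{-\beta},\qquad E\,\Omega(Z,Z)\ge c_0-\tau n^{-\beta},$$
and $|E\,\Omega(Z_0,Z_k)|\le\sum_q|r(k)|^q|\gamma_q|^2/q!\le Cn^{-\beta}$ for $k\ge1$.

Fix $s$ and a large odd $B$. The pairs with $|j-j'|<B/2$ give a sum with mean at least $(c_0-o(1))n$. By (2.2) with $\tau=\Delta=1$, this sum differs from its mean by $O(n^{1-\alpha/8})$ in $L^{2s}$.

Every other pair is uniquely of the form $(tB+i,t'B+i')$ with $0\le i<B$, $|i-i'|<B/2$ and $t\ne t'$. Fix $i,i'$ and expand the $2s$th power of the sum over $t,t'$. Each pattern is a loopless multigraph with $2s$ edges and $u$ nonisolated vertices. If $u_1$ of them have degree one, then $u-u_1/2\le2s$.

The product $\Phi$ of the edge factors meets the hypothesis of Lemma 1 at those $u_1$ vertices. A spanning forest has at least $u/2$ edges, so integrating out its leaves successively gives $\|\Phi\|_{L^2(\nu^u)}^2\le n^{-\beta u/2}$. The pattern therefore contributes at most $Cn^{u-u_1/2-\beta u/4}\le Cn^{2s(1-\beta/4)}$. Take $s$ large and apply the Borel–Cantelli lemma. □

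For the next two lemmas assume $p\alpha<1$, and put $\rho_n=r(n)^{1/2}$ and $\sigma_q(n)=n\rho_n^q$ for large $n$. Let $\mathfrak H$ be the real Hilbert space of those $g\in L^2(\mu)$ with $g(-\theta)=\overline{g(\theta)}$. We realize $Z_j$ as $I_1(e_j)$, where $e_j(\theta)=e^{ij\theta}$ and $I_q$ is the $q$-fold Wiener integral over $\mathfrak H$. Proposition 1 of Dobrushin and Major (1979) states that the measures $\mu_N=\mu(\cdot/N)/r(N)$ converge vaguely to $\mu_\infty(d\theta)=c_\alpha|\theta|^{\alpha-1}d\theta$, with $c_\alpha>0$.

Let $\mathcal S_M$ be the real space of functions on $\mathbb R$ with the same symmetry that vanish outside $[-M,M]$ and are constant on the dyadic intervals of length $2^{-M}$. For $g\in\mathcal S=\bigcup_M\mathcal S_M$ put $g^N(\theta)=g(N\theta)/\rho_N$. The inner products of the $g^N$ in $\mathfrak H$ converge to those of the $g$ in $L^2(\mu_\infty)$. Moreover,
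$$\langle e_j,g^N\rangle=\rho_N\phi_g^N(j/N),\qquad\phi_g^N(t):=\int e^{it\theta}\bar g\,d\mu_N\ \longrightarrow\ \phi_g(t):=\int e^{it\theta}\bar g\,d\mu_\infty,\tag{2.5}$$
locally uniformly in $t$. Each $\phi_g$ is real analytic, and it is nonzero if $g\ne0$. For real integrable $w$,
$$\int w\phi_g\,dt=0\ \text{ for all }g\in\mathcal S\quad\Longrightarrow\quad w=0\ \text{ a.e.},\tag{2.6}$$
because the Fourier transform of $w$ then has zero $\mu_\infty$-integral over every dyadic interval. In particular, the $\phi_g$ are dense in $L^p[0,1]$.

**LEMMA 4.** *Let $\xi$ be any subvector of*
$$\Big(\frac{U_n}{\sigma_m(n)},\ \frac{V_n}{\sigma_p(n)},\ \frac{U_{n+k}-U_n}{\sigma_m(k)},\ \frac{V_{n+k}-V_n}{\sigma_p(k)}\Big).$$
*There are $n_0$ and $C$ such that $E[Q\mathbf 1\{\xi\in\mathcal B\}]\le C\|Q\|_2\operatorname{vol}(\mathcal B)$ for all $n,k\ge n_0$, all boxes $\mathcal B$ and all nonnegative polynomials $Q$ of degree at most $4p$ in the $Z_j$.*

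PROOF. By stationarity, take the two blocks of indices to be $(-n,0]$ and $(0,k]$.

*Step 1.* Fix $m\le q\le p$ and $D\in\mathbb N$. For $v\in\mathbb R^2$ let $w_j=v_1/\sigma_q(n)$ on the first block and $w_j=v_2/\sigma_q(k)$ on the second. Define
$$T_v(x_1,\dots,x_{q-1})=\sum_jw_j\langle e_j,x_1\rangle\cdots\langle e_j,x_{q-1}\rangle e_j .$$
We claim that, for some $c>0$, all large $n,k$ and all $v$, there is a $D$-dimensional subspace $\mathfrak E\subset\mathfrak H$ on which
$$|T_v(x_1,\dots,x_{q-1})|\ge c|v|\,|x_1|\cdots|x_{q-1}|.\tag{2.7}$$

Suppose that this fails along a sequence with $n,k\to\infty$, $|v|=1$ and $c\to0$. We treat $k\le n$; the other case is its mirror image. Pass to a subsequence with $v\to\bar v$ and $k/n\to\lambda$. Put $N=k$ if $\lambda=\bar v_1=0$, and $N=n$ otherwise.

Take for $\mathfrak E$ the image of a fixed $D$-dimensional subspace of $\mathcal S$ under $g\mapsto g^N$. After normalization and a further extraction, the preimages of the vectors violating (2.7) converge to nonzero $g_1,\dots,g_{q-1}$. Pairing $T_v$ with $g_0^N$ and using (2.5), we find that
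$$\int w\,\phi_{g_0}\phi_{g_1}\cdots\phi_{g_{q-1}}\,dt=0\qquad\text{for every }g_0\in\mathcal S,$$
where
$$w=\begin{cases}\bar v_1\mathbf 1_{(-1,0)}+\bar v_2\lambda^{-h_q}\mathbf 1_{(0,\lambda)},&\lambda>0,\\ \bar v_1\mathbf 1_{(-1,0)},&\lambda=0,\ \bar v_1\ne0,\\ \bar v_2\mathbf 1_{(0,1)},&\lambda=\bar v_1=0.\end{cases}$$
In the second case the omitted block contributes $O((\rho_n/\rho_k)^q)\to0$. In the third it contributes $O(|v_1|)\to0$, since $|\sum_{-n<j\le0}e_j^{\otimes q}|\le C\sigma_q(n)$.

By (2.6), $w\phi_{g_1}\cdots\phi_{g_{q-1}}=0$ a.e. This is impossible, because $w\ne0$ and the other factors have isolated zeros. The claim follows.

*Step 2.* Let $\xi$ be the full vector. We show that for every $s$ there are $n_0$ and $C$ with
$$P\{|\nabla(v\cdot\xi)|\le\varepsilon\}\le C\varepsilon^s\qquad(|v|=1,\ \varepsilon>0,\ n,k\ge n_0).\tag{2.8}$$
Write $v\cdot\xi=\sum_{q=m}^pY_q$. Here $Y_q=\sum_jw_jH_q(Z_j)$ has the weights of Step 1 for some $v^{(q)}\in\mathbb R^2$, with $v^{(m)}=(v_1,v_3)$ and $v^{(p)}=(v_2,v_4)$.

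Let $\beta_q=4^{q-p-1}$. For small $\varepsilon$ there is a largest $q$ with $|v^{(q)}|\ge\varepsilon^{\beta_q}$; write $\beta=\beta_q$. The gradient of $\sum_{q'>q}Y_{q'}$ is $O(\varepsilon^{4\beta})$ in all moments, so its norm exceeds $\varepsilon^{2\beta}$ with probability $O(\varepsilon^s)$. It remains to bound the probability that $\Psi=\sum_{q'\le q}\nabla Y_{q'}$ has norm at most $2\varepsilon^{2\beta}$. If $q=1$, this probability is zero for small $\varepsilon$, by (2.7).

Otherwise let $d=q-1$, take the space $\mathfrak E$ belonging to $v^{(q)}$, and condition on the restriction of $I_1$ to $\mathfrak E^\perp$. Then $\Psi$ is a polynomial of degree $d$ in a standard Gaussian vector $x\in\mathfrak E$, with leading part $qT_{v^{(q)}}(x,\dots,x)$. Denote the conditional probability by $P_*$.

We decouple by differencing, as in Costello, Tao and Vu (2006). Let $x_i^0,x_i^1$, $i\le d$, be independent copies of $x/\sqrt d$. Applying the Cauchy–Schwarz inequality $d$ times gives
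$$P_*^{2^d}\le P\big\{|\Psi(x_1^{\omega_1}+\dots+x_d^{\omega_d})|\le2\varepsilon^{2\beta}\text{ for all }\omega\in\{0,1\}^d\big\}.$$
The alternating sum of these $2^d$ values of $\Psi$ is $q!\,T_{v^{(q)}}(x_1^1-x_1^0,\dots,x_d^1-x_d^0)$. By (2.7), the event forces $\prod_i|x_i^1-x_i^0|\le C\varepsilon^\beta$, which has probability $O(\varepsilon^{\beta D/d})$. A large $D$ yields (2.8).

*Step 3.* Apply (2.8), with $2\varepsilon$ in place of $\varepsilon$, on an $\varepsilon^2$-net of the unit sphere with $O(\varepsilon^{-6})$ points. Since also $P\{|\nabla\xi|>1/\varepsilon\}=O(\varepsilon^s)$, we get
$$P\Big\{\min_{|v|=1}|\nabla(v\cdot\xi)|\le\varepsilon\Big\}\le C\varepsilon^{s-6}.$$
For any subvector $\xi$, let $\Sigma$ be the Gram matrix of its gradients and let $\mathcal D=\det\Sigma$. Taking $s$ large, we conclude that $\|\mathcal D^{-8}\|_2\le C$ for $n,k\ge n_0$.

We finish with Malliavin's integration by parts. Let $\chi$ be smooth and bounded with bounded derivatives, let $Q$ be any polynomial, and put $y=Q\sum_j(\operatorname{adj}\Sigma)_{ij}\nabla\xi_j$. Then $\langle\nabla\chi(\xi),y\rangle=Q\mathcal D\,\partial_i\chi(\xi)$. Hence, for $0\le l\le6$,
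$$E[\partial_i\chi(\xi)Q\mathcal D^{-l}]=E[\chi(\xi)Q'\mathcal D^{-l-2}],\qquad Q'=\mathcal D\,\nabla^*y+(l+1)\langle y,\nabla\mathcal D\rangle .$$
To justify this, use the field $y(\mathcal D+\varepsilon)^{-l-1}$ and let $\varepsilon\downarrow0$. For $Q$ of bounded degree, $Q'$ has bounded degree and $\|Q'\|_2\le C\|Q\|_2$.

Apply the identity once in each coordinate, taking for $\chi$ the distribution function of a smooth compactly supported $\chi_0\ge0$. This gives $E[Q\chi_0(\xi)]\le C\|Q\|_2\int\chi_0$. Finally, approximate $\mathbf 1_{\mathcal B}$ from above. □

**LEMMA 5.** *There are $c,\delta_0>0$ such that, for all large $n$ and all Borel sets $\mathcal B\subset\{z\in\mathbb R^2:|z|\le\delta_0\}$,*
$$P\{(U_n/\sigma_m(n),V_n/\sigma_p(n))\in\mathcal B\}\ge c\operatorname{vol}(\mathcal B).$$

PROOF. On $L^p[0,1]$ define $\Lambda(\phi)=(\int_0^1H_m(\phi)\,dt,\int_0^1H_p(\phi)\,dt)$. Let $\phi_0$ be a step function whose distribution is the $p$-point Gauss–Hermite quadrature rule. It has the moments of $Z$ up to order $2p-1$. With $\phi_1=H_{m-1}(\phi_0)/m!$ and $\phi_2=H_{p-1}(\phi_0)/p!$, orthogonality gives
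$$\Lambda(\phi_0+s_1\phi_1+s_2\phi_2)=s+O(|s|^2),\qquad s\to0\text{ in }\mathbb R^2 .$$
By density there are $\eta>0$ and $g_0,g_1,g_2\in\mathcal S$ such that $g(s)=g_0+s_1g_1+s_2g_2$ satisfies
$$|\Lambda(\phi_{g(s)})-s|\le\eta/4\qquad\text{for }|s|\le\eta.\tag{2.9}$$
Comparing $s$ with $-s$ shows that $g_1$ and $g_2$ are linearly independent.

For large $M$ put $\lambda^2=\mu_\infty([-M,M])$ and $\mathfrak E=\{g^n:g\in\mathcal S_M\}$. Note that $\lambda\to\infty$ with $M$. Write $e_j=e_j'+e_j''$ with $e_j'\in\mathfrak E$ and $e_j''\perp\mathfrak E$, and let $\omega_j=|e_j'|/(\lambda\rho_n)$. For $0\le t\le1$, the function $e^{it\theta}$ is within $2^{-M}$ of an element of $\mathcal S_M$ on $[-M,M]$. Therefore
$$(1-4^{-M})\,\mu_n([-M,M])\le\lambda^2\omega_j^2\le\mu_n([-M,M]),\qquad1\le j\le n.\tag{2.10}$$
Represent the restriction of $I_1$ to $\mathfrak E$ by a standard Gaussian vector $x\in\mathfrak E$. At $x=\lambda g^n$ the addition formula for Hermite polynomials reads
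$$\frac{S_q(n)}{\lambda^q\sigma_q(n)}=\sum_{i=0}^q\binom qi\frac{\lambda^{-i}}{\sigma_i(n)}\sum_{j=1}^n\omega_j^{q-i}H_{q-i}\Big(\frac{\phi_g^n(j/n)}{\omega_j}\Big)I_i\big((e_j'')^{\otimes i}\big).\tag{2.11}$$
The integrals on the right are independent of $x$. Since projections are contractions, for $1\le i\le p$ and $|w_j|\le1$ we have
$$\Big\|\sum_{j\le n}w_jI_i\big((e_j'')^{\otimes i}\big)\Big\|_2^2\le i!\sum_{j,j'\le n}|r(|j-j'|)|^i\le C\sigma_i(n)^2,$$
where $C$ does not depend on $M$.

Fix a complement of $\operatorname{span}(g_1,g_2)$ in $\mathcal S_M$. Let $\mathcal Y$ be the compact neighborhood of zero in it defined by $\sup_{[0,1]}|\phi_y|\le1/M$. Denote by $\Theta_y(s)$ the value of
$$\Big(\frac{U_n}{\lambda^m\sigma_m(n)},\ \frac{V_n}{\lambda^p\sigma_p(n)}\Big)\qquad\text{at }x=\lambda(g(s)+y)^n.$$
Let first $n\to\infty$ and then $M\to\infty$. The terms of $U_n$ with $q>m$ carry the factor $(\lambda\rho_n)^{q-m}$ and disappear. In (2.11), the terms with $i\ge1$ are $O(1/\lambda)$ in $L^2$. The term with $i=0$ tends to $\int_0^1H_q(\phi_{g(s)})\,dt$, by (2.5) and (2.10). Thus $\Theta_y(s)\to\Lambda(\phi_{g(s)})$ in $L^2$, uniformly in $y\in\mathcal Y$. These are polynomials of degree at most $p$ in $s$, so their coefficients converge as well.

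In view of (2.9), we can fix $M$, with $\lambda\ge1$, such that the following holds with probability at least $1/2$ for all large $n$ and each $y\in\mathcal Y$. On the disk $|s|\le\eta$, the map $\Theta_y$ is $C$-Lipschitz and $|\Theta_y(s)-s|\le\eta/2$.

On this event, Brouwer's theorem applied to $s\mapsto s-\Theta_y(s)+z$ shows that the image of the disk contains every $z$ with $|z|\le\eta/2$. So a Borel set $\mathcal B'$ of such points has a preimage of area at least $\operatorname{vol}(\mathcal B')/C^2$.

The coordinates $(s,y)$ of $x$ have a density that is bounded below on $\{|s|\le\eta\}\times\mathcal Y$. The bound is uniform in large $n$, because the inner products converge. Fubini's theorem now gives the lemma with $\delta_0=\eta/2$. □

PROOF OF PROPOSITION 1. The sequences $a_n$, $t_n$ and $\pi_n$ vary regularly with indices $h_p$, $1$ and $-1$. Also $d_{p,t_n}\sim a_n$ and $t_n/n\to0$.

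Suppose first that $\sum\pi_n<\infty$. Fix $R>0$, let $N$ be large, and put $t=t_N$. For $N\le n\le2N$ define
$$\zeta=\max\Big(\frac{|U_n|}{d_{m,t}},\frac{|V_n|}{d_{p,t}}\Big),\qquad\zeta^*=\max_{k\le t}\max\Big(\frac{|U_{n+k}-U_n|}{d_{m,t}},\frac{|V_{n+k}-V_n|}{d_{p,t}}\Big).$$
Let $2^{l-1}<t\le2^l$, and let $\mathcal P_i$ be the partition of $(n,n+2^l]$ into $2^i$ equal blocks. Write $U(I)$ and $V(I)$ for the increments over a block $I$. Dyadic decomposition and Hölder's inequality give
$$(\zeta^*)^4\le Q:=C\sum_{i=0}^l(i+1)^4\sum_{I\in\mathcal P_i}\Big\{\frac{U(I)^4}{d_{m,t}^4}+\frac{V(I)^4}{d_{p,t}^4}\Big\}.$$
Since $h_m,h_p>1/2$, each expression in braces has $L^2$ norm $O(4^{-i})$. Hence $\|Q\|_2\le C$.

If $|W_{n+k}|\le Ra_{n+k}$ for some $0\le k\le t$, then $\zeta\le CR+\zeta^*$, and so $\zeta^4\le Q_1:=C_R(1+Q)$. By Lemma 4, this has probability at most
$$P\{\zeta\le1\}+\sum_{i\ge0}2^{-4i}E[Q_1\mathbf 1\{\zeta\le2^{i+1}\}]\le C\,\frac{d_{m,t}\,d_{p,t}}{d_{m,N}\,d_{p,N}}.$$
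Covering $[N,2N]$ by $O(N/t)$ intervals of length $t$, we obtain
$$P\{|W_n|\le Ra_n\text{ for some }n\in[N,2N]\}\le CN\pi_N .$$
This is summable over $N=2^j$. Since $R$ is arbitrary, $|W_n|/a_n\to\infty$ a.s.

Now suppose that $\sum\pi_n=\infty$. Fix $z\in\mathbb R^2$ and $\varepsilon>0$, and put
$$\mathcal A_n=\{|W_n/a_n-z|\le\varepsilon\},\qquad P_n=\frac{a_n^2}{d_{m,n}d_{p,n}},\qquad w_n=\frac{t_na_n}{d_{m,t_n}}.$$
Then $P_n/w_n=\pi_n$, and $w_n$ varies regularly with positive index. Lemmas 4 and 5 give $P(\mathcal A_n)\asymp P_n$. For $n,k\ge n_0$, Lemma 4 with three and with four coordinates gives
$$P(\mathcal A_n\cap\mathcal A_{n+k})\le CP_n\,\frac{a_{n+k}}{d_{m,k}}\min\Big(1,\frac{a_{n+k}}{d_{p,k}}\Big).$$
For $k>n$ the right side is at most $CP_nP_{n+k}$. Since $h_m<1<h_m+h_p$, Karamata's theorem yields
$$\sum_{k=0}^nP(\mathcal A_n\cap\mathcal A_{n+k})\le CP_n\Big(n_0+\sum_{k\le t_n}\frac{a_n}{d_{m,k}}+\sum_{k>t_n}\frac{a_n^2}{d_{m,k}d_{p,k}}\Big)\le CP_nw_n .$$
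For large $n_1$ let $Y=\sum_{n=n_1}^{n_2}\mathbf 1_{\mathcal A_n}/w_n$ and $\bar\pi=\sum_{n=n_1}^{n_2}\pi_n$. We have shown that $EY\ge c\bar\pi$ and $EY^2\le C(\bar\pi+\bar\pi^2)$. Use $P\{Y>0\}\ge(EY)^2/EY^2$, and let first $n_2\to\infty$ and then $n_1\to\infty$. It follows that $\mathcal A_n$ occurs infinitely often with positive probability.

Shifting $\{Z_j\}$ replaces $W_n$ by $W_{n+1}-W_1$. Since $a_n\to\infty$ and $a_{n+1}/a_n\to1$, the set of limit points of $W_n/a_n$ is shift invariant. By ergodicity it almost surely meets the closed disk with center $z$ and radius $\varepsilon$. Taking rational $z$ and $\varepsilon$ shows that this closed set is $\mathbb R^2$. □

PROOF OF THEOREM 1. Since $\max(h_{p+1},1/2)<h_p$, Lemma 2 gives $\|R_n\|=o(a_n)$ a.s. The functions $J_m$ and $J_p$ are linearly independent, so the result follows from (2.3) and Proposition 1. □

PROOF OF THEOREM 2. Define
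$$\mathcal K_ng(x)=b_n^{-k-1}\int K^{(k+1)}(t)\{g(x-b_nt)-g(x)\}\,dt .$$
Integration by parts and (2.3) give
$$n(f_n^{(k)}-Ef_n^{(k)})=U_n\mathcal K_nJ_m/m!+V_n\mathcal K_nJ_p/p!+\mathcal K_nR_n.\tag{2.12}$$
Whenever $f$ is bounded and $nb_n\ge1$, Lemma 2 implies that
$$\|\mathcal K_nR_n\|=O\big(n^\varepsilon\{n^{1/2}b_n^{-k-1/2}+n^{h_{p+1}}b_n^{-k}\}\big)\quad\text{a.s.}\tag{2.13}$$
For small $\varepsilon$ this is $o(a_n)$, by the two conditions on $\delta$.

For $q=m,p$ we have $\mathcal K_nJ_q=\int K(t)J_q^{(k+1)}(\cdot-b_nt)\,dt\to J_q^{(k+1)}$ uniformly. The two limits are linearly independent. Indeed, a combination of $J_m$ and $J_p$ whose $(k+1)$st derivative vanishes is a polynomial tending to zero at infinity.

So for large $n$ the sum of the first two terms in (2.12) has norm between $c|W_n|$ and $C|W_n|$. After division by $a_n$, its limit points are the images of those of $W_n/a_n$ under the limiting linear map. Proposition 1 gives the first assertion. The second follows because, by Taylor's formula, $n\|Ef_n^{(k)}-f^{(k)}\|=O(nb_n^\ell)=o(a_n)$. □

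PROOF OF THEOREM 3. By the theorem of Atkinson (1976), the partial sums of a centered integrable ergodic sequence almost surely come arbitrarily close to zero infinitely often. Hence $|U_n|\le1$ infinitely often. Along these $n$, the upper bound for $F_n$ follows from (2.1), (2.3) and Lemma 2. The upper bound for $f_n$ follows from (2.12) and (2.13) with $k=0$, since $\|\mathcal K_nJ_q\|=O(b_n^{-\eta})$ for every $\eta>0$, by (2.4).

If $p\alpha<1$, Potter's bounds give $\pi_n=\psi(n)^{\kappa+o(1)}/n$. So $\sum\pi_n<\infty$ for $\psi(n)=(\log n)^{-2/\kappa}$, and by Theorem 1 the lower limit for $F_n$ is at least $-p\alpha/2$.

To get the same bound for $f_n$, choose two bounded intervals over which the increments of $(J_m,J_p)$ are linearly independent vectors, and integrate (2.12) over them. The integrals of $\mathcal K_nJ_q$ converge to the increments of $J_q$, and those of $\mathcal K_nR_n$ are $O(\|R_n\|)$. Hence $n\|f_n-Ef_n\|\ge c|W_n|-C\|R_n\|$, which eventually exceeds $a_n$.

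The remaining lower bounds hold for all $\alpha$. For $F_n$, apply Lemma 3 to the indicators that $G$ lies in each of $M=\lceil n^\beta\rceil$ disjoint intervals of probability $1/M$. This gives $4Mn^2\|F_n-F\|^2\ge n/2$ eventually, and $\beta>0$ may be arbitrarily small.

For $f_n$, use the coordinates $K((x_i-G)/b_n)/\|K\|$, where $x_i=x_0+2Ab_ni$ and $|i|\le C/b_n$. They have disjoint supports and second moments $O(b_n)$. If $C$ is large, the average over $x_0\in[0,2Ab_n]$ of the sum of these moments is at least $\int K^2/(4A\|K\|^2)$. So for a suitable $x_0=x_0(n)$, Lemma 3 applies with $\beta=\delta/2$. It gives $\|f_n-Ef_n\|\ge c(nb_n)^{-1/2}$ eventually. □

PROOF OF THEOREM 4. Here $(m,p)=(1,2)$ and $J_q'=(-1)^qf^{(q)}$. Let $b_n\asymp\rho_n$ and $\mu_2=\int s^2K(s)\,ds$. The assertion about $f_n-Ef_n$ is Theorem 3 with $\delta=\alpha/2$. Since $\alpha\le2/7$, we have $1/2+\alpha/4\le h_3$. Taylor's formula, (2.1), (2.12) and (2.13) therefore give
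$$n\|f_n-f\|\le C|S_1(n)|+C|S_2(n)+\mu_2nb_n^2|+O(n^{h_3+\varepsilon})\quad\text{a.s.}\tag{2.14}$$

Put $\beta=\delta_0/10$. Let $Y_N$ be the number of $n\in[N,2N]$ for which
$$\big(S_1(n)/\sqrt n,\ S_2(n)/\sigma_2(n)\big)\in[-1,1]\times[-5\beta,-3\beta].$$
With $y_N=N^{3/2}/d_{1,N}\to\infty$, Lemma 5 gives $EY_N\ge cy_N$. Lemma 4, applied to the first and third coordinates, gives
$$EY_N^2\le Cy_N+C\frac{N^2}{d_{1,N}}\sum_{k\le N}\frac1{d_{1,k}}\le Cy_N^2 .$$
As in the proof of Proposition 1, the displayed sequence almost surely has a limit point in the rectangle. Also $Z_j^2=O(\log j)$ a.s., and $h_3<h_2$. Hence there are infinitely many runs of indices $n\le j\le n+n^{h_3}$ throughout which
$$|S_1(j)|\le Cj^{h_3}\log j,\qquad-S_2(j)/\sigma_2(j)\in[2\beta,6\beta].$$

Let $\beta_j$ be independent uniform variables on $[\beta,7\beta]$, independent of $\{Z_j\}$, and put $b_j^2=\beta_jr(j)/\mu_2$ for large $j$. Given $\{Z_j\}$, the events $\{|S_2(j)+\mu_2jb_j^2|\le j^{h_3}\}$ are independent. Over a run their probabilities add up to at least $cn^{2h_3}/\sigma_2(n)$, which tends to infinity because $h_3>1/2$. So infinitely many of them occur within runs. By Fubini's theorem and (2.14), almost every realization of $\{\beta_j\}$ gives a bandwidth sequence with the required property. □

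## REFERENCES

ATKINSON, G. (1976). Recurrence of co-cycles and random walks. *J. London Math. Soc. (2)* **13** 486–488.

BARDET, J.-M. and SURGAILIS, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. *J. Multivariate Anal.* **114** 457–473.

BETKEN, A. and DÜKER, M.-C. (2022). Higher-order approximation for uncertainty quantification in time series analysis. arXiv:2211.01108.

COSTELLO, K. P., TAO, T. and VU, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* **135** 395–413.

CSÖRGŐ, S. and MIELNICZUK, J. (1995). Density estimation under long-range dependence. *Ann. Statist.* **23** 990–999.

DEHLING, H. and TAQQU, M. S. (1988). The functional law of the iterated logarithm for the empirical process of some long-range dependent sequences. *Statist. Probab. Lett.* **7** 81–85.

DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17** 1767–1783.

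DOBRUSHIN, R. L. and MAJOR, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* **50** 27–52.

DVORETZKY, A. and ERDŐS, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 353–367. Univ. California Press, Berkeley.

HENDRICKS, W. J. (1970). Lower envelopes near zero and infinity for processes with stable components. *Z. Wahrsch. Verw. Gebiete* **16** 261–278.

HERRY, R., MALICET, D. and POLY, G. (2024). Superconvergence phenomenon in Wiener chaoses. *Ann. Probab.* **52**. arXiv:2303.02628.

HO, H.-C. (1996). On central and non-central limit theorems in density estimation for sequences of long-range dependence. *Stochastic Process. Appl.* **63** 153–174.

HO, H.-C. and HSING, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.* **24** 992–1024.

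KIBBLE, W. F. (1945). An extension of a theorem of Mehler's on Hermite polynomials. *Proc. Cambridge Philos. Soc.* **41** 12–15.

KÔNO, N. (1975). Sur la minoration asymptotique et le caractère transitoire des trajectoires des fonctions aléatoires gaussiennes à valeurs dans $\mathbb R^d$. *Z. Wahrsch. Verw. Gebiete* **33** 95–112.

LOOSVELDT, L., NACHIT, Y., NOURDIN, I. and TUDOR, C. (2025). Absolute continuity of finite-dimensional distributions of Hermite processes via Malliavin calculus. arXiv:2509.21169.

MOGUL'SKII, A. A. (1980). On the law of the iterated logarithm in Chung's form for functional spaces. *Theory Probab. Appl.* **24** 405–413.

MOLDAVSKAYA, E. (2026a). Law of the iterated logarithm for weighted sums of functionals of long-memory Gaussian sequences. arXiv:2606.21006.

MOLDAVSKAYA, E. (2026b). Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals. arXiv:2609.13320.

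MORI, T. and OODAIRA, H. (1987). The functional iterated logarithm law for stochastic processes represented by multiple Wiener integrals. *Probab. Theory Related Fields* **76** 299–310.

NUALART, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

TAQQU, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete* **40** 203–238.

WU, W. B. and MIELNICZUK, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
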